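# Forgetting in Bounded CTL Requires Exponentially Long Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Computation Tree Logic (CTL) is not closed under forgetting atoms. Feng et al. (2020) restore closure by admitting only Kripke structures with at most $m$ states. They obtain strongest necessary conditions (SNC) and weakest sufficient conditions (WSC) in this way, and ask for something more efficient than their enumeration of models.

We prove that every method that writes out its result is exponential in $m$. There is a fixed CTL formula with two atoms such that forgetting one of them requires length $2^{\Omega(m)}$, and the same holds for SNC and WSC. The bound remains when results may be written in CTL\* or PDL. It also survives the addition of any finite set of operators definable in the modal $\mu$-calculus, with a specification that depends on the set. In each of these logics, characterizing formulas of $m$-state structures over a fixed nonempty set of atoms have worst-case length $2^{\Theta(m)}$.

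Length counts every occurrence of a subformula. If abbreviations are allowed, polynomial size needs $\Omega(m/\log m)$ of them, and in CTL it is attainable for every fixed specification if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. Finally, we give an algorithm whose output has length $2^{O(m\log m)}$ for every fixed specification.

## 1 Introduction

A CTL specification often mentions atoms that later have to be withdrawn, for instance because they describe internal details of a component. *Forgetting* removes such atoms while retaining everything the specification says about the others. It also yields the SNC and WSC of a property over the remaining vocabulary (Lin 2001). The result is useful only if it can be written down, and the following example shows where the difficulty lies.

**Example 1 (Staged plant).** A plant passes through stages $T,T-1,\dots,0$. Stage $t$ has modes $a_t,b_t,c_t$, with transitions
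$$a_{t+1}\to b_t,c_t\qquad b_{t+1}\to a_t,c_t\qquad c_{t+1}\to c_t .$$
The modes of stage $0$ are observable. At the other stages they are marked by internal tags $a$ and $b$, which obey the invariant
$$(a\leftrightarrow\neg\mathrm{EX}\,a\wedge\mathrm{EX}\,b)\ \wedge\ (b\leftrightarrow\mathrm{EX}\,a\wedge\neg\mathrm{EX}\,b).$$
Suppose the internal tags are withdrawn, but the plant must still start in mode $a$. Substituting the two equivalences into each other expresses this, at the price of doubling the length at every stage.

One may hope that temporal operators, which inspect many stages at once, can avoid such doubling. If those of CTL cannot, one may hope to add a few that can. We show that in general neither is possible.

We work in the bounded setting of Feng et al. (2020), where structures have at most $m$ states. Our main result (Theorem 3) is that **for a fixed specification, forgetting a single atom can require length $2^{\Omega(m)}$**. The result may use arbitrary Boolean connectives, arbitrary path quantifiers, and any finite set of $\mu$-calculus-definable operators chosen in advance. No complexity assumption is needed. The obstacle is already present in two structures that no shorter formula can tell apart (Theorem 1).

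Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves the lower bounds and examines abbreviations. Section 5 treats SNC and WSC. Section 6 gives an algorithm that is optimal up to a logarithmic factor in the exponent. The main lower bounds are derived in the text, and all remaining proofs are in the appendix.

## 2 Related Work

Forgetting was defined by Lin and Reiter (1994) and connected to SNC and WSC by Lin (2001). The modal $\mu$-calculus is closed under it (D'Agostino and Hollenberg 2000). For bounded CTL, Feng et al. (2020) express the result as a disjunction of the characterizing formulas of Browne, Clarke and Grumberg (1988). They name more efficient syntactic methods, parameterized analysis and approximation as future work.

The closest predecessor of Theorem 1 is the exponential lower bound of Figueira and Gorín (2010) for descriptions in basic modal logic. Wißmann, Milius and Schröder (2022) give a layered example of that phenomenon, similar to Example 1. These arguments concern operators that look one step ahead. If subformulas are shared, distinguishing formulas of polynomial size always exist (Cleaveland 1990).

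Exponential lower bounds on CTL length are due to Wilke (1999), Adler and Immerman (2003), and Pfau (2026), who also separates CTL formulas from their shared representations. These bounds concern equivalence with the members of a growing family of formulas. Here the specification is fixed, and the result need only be correct on two structures. Rabinovich and Maoz (2001) showed that CTL\* has no finite base of modalities. Corollary 4 is a statement of that kind for forgetting.

Ten Cate, Kuijer and Wolter (2025) study strongest implicates in modal logics. For a fixed finite set of finite frames and growing formulas, they tie polynomial shared size to $\mathrm{NP}\subseteq\mathrm{P/poly}$. Theorem 5 is a counterpart with the two parameters exchanged. The partition refinement in Section 6 is standard and also appears in their paper.

Our proofs borrow three general tools: halving of syntax trees (Spira 1971; Brent 1974), the triangular criterion for linear independence (Babai and Frankl 1992), and isolation by hashing (Valiant and Vazirani 1986).

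## 3 Notation and Preliminaries

We fix a finite set $\mathcal A$ of atoms. Logarithms are to base 2.

### 3.1 Kripke Structures

A *Kripke structure* $\mathcal M=(S,R,L)$ has a finite set $S$ of states, a relation $R$ in which every state has a successor, and a labelling $L:S\to2^{\mathcal A}$. An *initial K-structure* is a pair $\mathcal K=(\mathcal M,x)$ in which every state is reachable from $x$.

For $V\subseteq\mathcal A$, a *$V$-bisimulation* is a bisimulation that need not preserve the atoms in $V$. We write $\leftrightarrow_V$ for $V$-bisimilarity. A *characterizing formula* of $\mathcal K$ on $\mathcal A-V$ is a formula over $\mathcal A-V$ that holds exactly in the initial K-structures $V$-bisimilar to $\mathcal K$.

For $X\subseteq S$, let $\Diamond X$ be the set of states with a successor in $X$. Two states *agree* on $X$ if both or neither belong to it, and otherwise $X$ *separates* them. We say that $X$ is *determined on $W$* by a family of sets if any two states of $W$ that agree on every member of the family agree on $X$. We omit $W$ when $W=S$.

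### 3.2 Syntax and Semantics

CTL has the usual semantics and the grammar
$$\varphi::=\bot\mid\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathrm{EX}\varphi\mid\mathrm{EG}\varphi\mid\mathrm E(\varphi\,\mathrm U\,\varphi),$$
with the other connectives derived.

For lower bounds we allow a much larger language. An *operator* $O$ of arity $r\ge1$ assigns a set $O(Z_1,\dots,Z_r)\subseteq S$ to every frame $(S,R)$ and all $Z_1,\dots,Z_r\subseteq S$. It must be invariant under bisimulation when the $Z_i$ are read as labels.

**Definition 1 (Fan-in).** An operator $O$ has *fan-in at most $f$* if, for every frame and all arguments $Z_1,\dots,Z_r$, there is a family $\mathcal X$ of *auxiliary sets* of states such that:

1. $O(Z_1,\dots,Z_r)$ is determined by the arguments and all the sets $\Diamond X$ with $X\in\mathcal X$;
2. each $X\in\mathcal X$ is determined by the arguments and at most $f$ sets $\Diamond X'$ with $X'\in\mathcal X$.

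The logic $\mathcal L_f$ is built from atoms and constants using all operators of fan-in at most $f$. The *length* $|\psi|$ of a formula is the number of nodes in its syntax tree.

Neither the arity nor the number of auxiliary sets is bounded, and every operator counts as one symbol.

Two kinds of operator are of special interest. For $W\subseteq(2^{\{1,\dots,r\}})^\omega$, the *path operator* $\mathrm E_W$ holds at a state if the memberships in $Z_1,\dots,Z_r$ along some path from it spell a word of $W$. An operator is *$\mu$-definable* if it is given by a closed $\mu$-calculus formula whose atoms stand for the arguments. By Janin and Walukiewicz (1996), this includes every operator given by a monadic second-order formula that is bisimulation invariant over all transition systems.

**Proposition 1.** *Boolean connectives and path operators have fan-in at most 1. Every $\mu$-definable operator has finite fan-in. Hence CTL, CTL\* and PDL translate into $\mathcal L_1$ without increase in length, and their extensions by finitely many $\mu$-definable operators translate likewise into some $\mathcal L_f$.*

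A *presentation* of $\psi$ is a list $\psi_1,\dots,\psi_r$ in which each formula may use fresh atoms abbreviating earlier ones, and $\psi_r$ expands to $\psi$. Its *size* is $\sum_i|\psi_i|$.

### 3.3 Bounded Forgetting

**Definition 2 (Forgetting).** Let $\psi$ contain no atom of $V$. It is an *$m$-result* of forgetting $V$ from $\varphi$ if, for every initial K-structure $\mathcal K$ with at most $m$ states,
$$\mathcal K\models\psi\iff\mathcal K\leftrightarrow_V\mathcal K'\text{ for some model }\mathcal K'\text{ of }\varphi\text{ with at most }m\text{ states}.$$
It is an *$m$-approximation* if, on the same structures $\mathcal K$, the implication $\Leftarrow$ holds and $\psi$ is false whenever $\mathcal K$ is $V$-bisimilar to no model of $\varphi$ of any size.

The first notion is that of Feng et al. Every $m$-result is an $m$-approximation. So is an *unbounded result*, defined by dropping both restrictions on the number of states.

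## 4 The Length of Forgetting

We first construct structures that are hard to tell apart. We then give one specification that distinguishes them by means of a hidden atom.

### 4.1 Towers

Fix $f\ge1$. Choose $k$ so large that the numbers
$$B=2\bigl(2(k+1)^{f+1}\bigr)^f,\qquad H=2^{k-1}-2$$
satisfy $H\ge3f^2(B+1)$.

The set of *names* is $D=\mathbb F_2^k-\{0\}$, which we identify with $\{1,\dots,d\}$ for $d=2^k-1$. Put $a^\perp=\{j\in D:\langle a,j\rangle=0\}$. Let $C_t(a)=\{a\}$ for odd $t$, and $C_t(a)=a^\perp$ for even $t$.

**Definition 3 (Tower).** Let $T\ge2$ be even. For $0\le t\le T$, *layer $t$* of the tower $\mathcal M_T$ consists of:

- a *token* $(t,C_t(a))$ for each name $a$;
- the *decoys* $(t,C_t(a)\cup\{j\})$, where $a\in D$ and $j\in D-C_t(a)$.

A state $(t+1,C)$ has transitions to all states of layer $t$ except the tokens whose names are in $C$.

There are further states $e_1,\dots,e_{2d+2}$. They are labelled $\{p\}$, and all layer states are labelled $\emptyset$. The remaining transitions lead:

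- from $e_{i+1}$ to $e_i$, and from $e_1$ to all of layer $T$;
- from every layer state to $e_1,\dots,e_d$;
- from token $a$ of layer $0$ to $e_{d+a}$;
- from every state of an odd layer to $e_{2d+1}$, and from every state of a positive even layer to $e_{2d+2}$.

Tokens and decoys are distinct because their sets have different sizes. Each layer has at most $d^2$ states. The tower is strongly connected, so any state can serve as initial state.

A set $X$ is *sharp at $t$* if its intersection with layer $t$ is a nonempty set of tokens. The names of these tokens form its *trace*.

**Lemma 1.** *Let $t<T$. If $\Diamond X$ is not constant on layer $t+1$, then $X$ is sharp at $t$, and its trace $Y$ satisfies*
$$(t+1,C)\in\Diamond X\iff Y\not\subseteq C .$$
*If moreover $t$ is even, then $|Y|\le2$.*

Thus only sharp sets pass information to the next layer. For even $t$, the *support* $\mathrm{supp}_t(\mathcal X)$ is the union of the traces of size at most 2 of those members of $\mathcal X$ that are sharp at $t$.

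**Example 2 (cont'd from Example 1).** Each stage of the plant resembles an odd layer with tokens $a_t,b_t$ and decoy $c_t$. A set containing $c_t$ reveals nothing about stage $t+1$. Decoys alone do not suffice, however. If a set $Z$ marks the tokens of all stages, then the step $X\mapsto Z-\Diamond X$, which has fan-in 1, carries $\{a_t\}$ to $\{a_{t+1}\}$ stage by stage. The even layers of a tower allow only a few names to be carried in this way.

### 4.2 Characterization of a Tower

The key lemma concerns operators applied one after another, each receiving a single set $Z_i$ from its predecessor. However long the sequence is, two layers reduce its support from $H$ names to $B$.

**Lemma 2 (Funnel).** *Let $t\le T-2$ be even. For $1\le i\le\ell$, let $Z_i$ be a set of states and let $\mathcal X_i^0,\mathcal X_i^1,\mathcal X_i^2$ be families of such sets. Suppose that for $h\in\{1,2\}$:*

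*(a) for $i<\ell$, the set $Z_{i+1}$ is determined on layer $t+h$ by $Z_i$ and the sets $\Diamond X$ with $X\in\mathcal X_i^{h-1}$;*

*(b) each $X\in\mathcal X_i^h$ is determined on layer $t+h$ by $Z_i$ and at most $f$ sets $\Diamond X'$ with $X'\in\mathcal X_i^{h-1}$.*

*If $|\mathrm{supp}_t(\bigcup_i\mathcal X_i^0)|\le H$, then $|\mathrm{supp}_{t+2}(\bigcup_i\mathcal X_i^2)|\le B$.*

Intuitively, every token has a twin decoy that the sets $\Diamond X$ cannot separate from it. Once some $Z_i$ confuses the two, all later sets do. On the odd layer, this forces traces to be small or almost nested. On the even layer, the tests given by such traces span a space of small dimension, which limits how many tokens can be singled out.

To apply the lemma, evaluate a formula of $\mathcal L_f$ in $\mathcal M_T$ and fix a family of auxiliary sets at every inner node of its syntax tree. Write $|u|$ for the size of the subtree at node $u$. A node is *$t$-flat* if its truth set is constant on each layer $t'\ge t$. Conditions on layers above $T$ are vacuous.

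A *chain* is a sequence $U=(u_0,\dots,u_\ell)$, with $\ell\ge0$, in which $u_{i-1}$ is a child of $u_i$. Its *side nodes* are the other children of $u_1,\dots,u_\ell$. Its *weight* is $|u_\ell|-|u_0|$. We write $\mathrm{supp}_t(U)$ for the support of all auxiliary sets of $u_1,\dots,u_\ell$.

**Lemma 3.** *Let $t\le T-2$ be even, and let $U$ be a chain whose side nodes are $t$-flat. Suppose that $\ell=1$ or $|\mathrm{supp}_t(U)|\le H$. Then:*

*(i) $|\mathrm{supp}_{t+2}(U)|\le B$;*

*(ii) if $u_0$ is $t$-flat, then $u_\ell$ is $(t+2)$-flat.*

It follows that the number of layers a formula can climb is at most logarithmic in its length.

**Theorem 1 (Separation).** *Suppose that $\psi\in\mathcal L_f$ separates two states of layer $T$ of $\mathcal M_T$. Then every presentation $\psi_1,\dots,\psi_r$ of $\psi$ satisfies $\prod_i(2|\psi_i|)>2^{T/8}$. In particular, $|\psi|>2^{T/8-1}$.*

*Proof.* Call a chain *$t$-narrow* if its side nodes are $t$-flat and its support has at most $B$ names at every even layer $t'\ge t$. Consider a formula whose leaves are $t_0$-flat, with $t_0$ even. We show by induction on $h$ that

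> every node of size less than $2^h$ is $(t_0+8h)$-flat, and every chain of weight less than $2^h$ is $(t_0+8h)$-narrow.

For $h=0$ there are no such nodes, and such chains have $\ell=0$. Assume the claim for $h$ and put $t=t_0+8h$.

*Nodes.* Let $2^h\le|v|<2^{h+1}$. Let $u$ be a lowest node in the subtree of $v$ with $|u|\ge2^h$. All children of $u$ are $t$-flat. Hence $u$ is $(t+2)$-flat, either because it is a leaf or by Lemma 3(ii) with $\ell=1$. The chain from $u$ to $v$ has weight less than $2^h$, so it is $t$-narrow. By Lemma 3(ii) again, $v$ is $(t+4)$-flat.

*Chains.* Let $U=(u_0,\dots,u_\ell)$ have weight in $[2^h,2^{h+1})$. Let $j$ be least with $|u_j|-|u_0|\ge2^h$. The chains $(u_0,\dots,u_{j-1})$ and $(u_j,\dots,u_\ell)$ have weight less than $2^h$, so they are $t$-narrow.

The side nodes of the middle chain $(u_{j-1},u_j)$ have size less than $2^{h+1}$, so they are $(t+4)$-flat by the argument for nodes. By Lemma 3(i) with $\ell=1$, the middle chain has support of size at most $B$ at all even layers from $t+6$ on. At these layers the support of $U$ has size at most $3B\le H$. Lemma 3(i) now shows that $U$ is $(t+8)$-narrow. This completes the induction.

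Atoms of $\mathcal A$ and constants are $0$-flat. Apply the claim to $\psi_1,\dots,\psi_r$ in turn, treating abbreviations as leaves. It shows that $\psi$ is $t$-flat for $t=8\sum_i(\lfloor\log|\psi_i|\rfloor+1)$. Since $\psi$ is not constant on layer $T$, we have $t>T$. ∎

By induction on layers, distinct states of a positive layer are not bisimilar. A characterizing formula of one state of layer $T$ must therefore separate it from the others. Together with the standard upper bound, recalled in Theorem 7, this determines the cost of characterization.

**Corollary 2.** *Over a fixed nonempty set of atoms, the worst-case length of a shortest characterizing formula of an $m$-state initial K-structure is $2^{\Theta(m)}$. This holds in CTL, CTL\* and PDL, and in every extension of them by finitely many $\mu$-definable operators.*

### 4.3 A Fixed Specification

Let $\mathcal A=\{p,q\}$. Put $\pi_1=p\wedge\mathrm{EX}\neg p$ and $\pi_{i+1}=p\wedge\mathrm{EX}\pi_i$, so that $\pi_i$ defines $e_i$ in a tower. For $a\in D$ and $C\subseteq D$, define
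$$\begin{aligned}
\mathit{tag}_a&=\mathrm{EX}(\pi_a\wedge q),\\
\mathit{miss}_C&=\bigwedge_{j\in C}\neg\mathrm{EX}(\neg p\wedge\mathit{tag}_j)\ \wedge\bigwedge_{j\in D-C}\mathrm{EX}(\neg p\wedge\mathit{tag}_j),\\
\delta_a&=\mathrm{EX}\pi_{d+a}\vee(\mathrm{EX}\pi_{2d+1}\wedge\mathit{miss}_{\{a\}})\vee(\mathrm{EX}\pi_{2d+2}\wedge\mathit{miss}_{a^\perp}),\\
\varphi_f&=(q\leftrightarrow\mathit{tag}_1)\wedge\mathrm{AG}\Bigl(\neg p\to\bigwedge_{a\in D}(\mathit{tag}_a\leftrightarrow\delta_a)\Bigr).
\end{aligned}$$
The formula $\varphi_f$ does not depend on $T$. Its invariant forces $\mathit{tag}_a$ to mean "this is token $a$". Let $x_T$ and $y_T$ be tokens $1$ and $2$ of layer $T$.

**Lemma 4.** *(i) Every model of $\varphi_f$ that is $\{q\}$-bisimilar to $(\mathcal M_T,x_T)$ satisfies $q$. Every model that is $\{q\}$-bisimilar to $(\mathcal M_T,y_T)$ satisfies $\neg q$.*

*(ii) Models of both kinds exist with at most $(T+1)d^2+3d+2$ states.*

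**Theorem 3 (Main Theorem).** *For every $f\ge1$ there is $\varepsilon>0$ such that the following holds for all large $m$. If $\psi\in\mathcal L_f$ is an $m$-result, or just an $m$-approximation, of forgetting $\{q\}$ from $\varphi_f\wedge q$, then every presentation of $\psi$ satisfies*
$$\prod_i(2|\psi_i|)\ge2^{\varepsilon m}.$$
*In particular, $|\psi|=2^{\Omega(m)}$, and presentations of polynomial size need $\Omega(m/\log m)$ abbreviations.*

*Proof.* Take the largest even $T$ with $(T+1)d^2+3d+2\le m$. For large $m$ we have $T\ge m/(2d^2)$. By Lemma 4, $\psi$ is true in $(\mathcal M_T,x_T)$ and false in $(\mathcal M_T,y_T)$. Theorem 1 gives the claim with $\varepsilon=1/(16d^2)$. ∎

The single formula $\varphi_1\wedge q$ serves for CTL, CTL\* and PDL. So there is no length bound of the form $g(|\varphi|)\cdot2^{o(m)}$, for any function $g$. Feng et al. take $m=n8^n$ for specifications of length at most $n$. With that choice, results can require length doubly exponential in $n$.

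An unbounded result would be an $m$-approximation for every $m$, which gives the following.

**Corollary 4.** *No language built from Boolean connectives, path operators and finitely many $\mu$-definable operators contains an unbounded result of forgetting one atom from every CTL formula.*

### 4.4 Complexity Results

Theorem 3 leaves room for small presentations that trade the forgotten atom for many new ones. Whether these always exist is equivalent to a standard question of complexity theory.

**Theorem 5 (Abbreviations).** *The following statements are equivalent:*

*(i) for every finite $\mathcal A$, CTL formula $\varphi$ and $V\subseteq\mathcal A$, there are $m$-results of forgetting $V$ from $\varphi$ with CTL presentations of size polynomial in $m$;*

*(ii) $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

In one direction, the bound on the size of the model lets hidden atoms express graph colouring. In the other, polynomially many shared formulas suffice to read off the bisimulation quotient of any $m$-state structure.

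## 5 Necessary and Sufficient Conditions

Write $\models_m$ for entailment over initial K-structures with at most $m$ states.

**Definition 4.** A formula $\psi$ over $\{p\}$ is a *necessary condition* of $q$ under $\varphi$ if $\varphi\models_m q\to\psi$. It is an *SNC* if, in addition, $\varphi\models_m\psi\to\psi'$ for every necessary condition $\psi'$ in CTL. *Sufficient conditions* and the *WSC* are defined by reversing the implications.

An SNC or WSC is constrained only on models of $\varphi$, so it could be much shorter than a result of forgetting. This freedom does not help.

**Theorem 6.** *The bounds of Theorem 3 hold for every SNC and every WSC of $q$ under $\varphi_f$ that is written in $\mathcal L_f$.*

*Proof.* Choose $T$ as before. Let $\mathcal K_x$ and $\mathcal K_y$ be the two models from Lemma 4(ii), and let $\chi_x,\chi_y$ be their CTL characterizing formulas on $\{p\}$. By Lemma 4(i), $\neg\chi_y$ is a necessary condition and $\chi_x$ is a sufficient condition.

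An SNC holds in $\mathcal K_x$ because $q$ does, and fails in $\mathcal K_y$ because $\neg\chi_y$ does. A WSC holds in $\mathcal K_x$ because $\chi_x$ does, and fails in $\mathcal K_y$ because $q$ does. By bisimulation invariance, both separate $x_T$ from $y_T$, so Theorem 1 applies. ∎

## 6 An Algorithm for Bounded Forgetting

The algorithm of Feng et al. produces a disjunct for every model, and there can be $2^{\Omega(m^2)}$ models. Their space estimate is smaller because it counts only $m^m$ transition relations. We obtain a bound of the order they state by not enumerating transition relations.

Let $\Sigma=\mathcal A-V$. A *test* for a list of formulas is an atom of $\Sigma$ or a formula $\mathrm{EX}\beta$ with $\beta$ in the list. A *scheme* is a list obtained from $(\top)$ by at most $m-1$ steps. Each step replaces a member $\beta$ by $\beta\wedge\eta$ and $\beta\wedge\neg\eta$, where $\eta$ is a test for the current list. For a scheme $\bar\beta$, put
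$$\mathit{stable}_{\bar\beta}=\bigwedge_i\Bigl(\mathrm{EF}\beta_i\wedge\bigwedge_{\eta}\neg\bigl(\mathrm{EF}(\beta_i\wedge\eta)\wedge\mathrm{EF}(\beta_i\wedge\neg\eta)\bigr)\Bigr),$$
where $\eta$ ranges over its tests. This formula says that the $\beta_i$ define exactly the $V$-bisimilarity classes.

A *certificate* lists the states of a prospective model of $\varphi$. It gives each state a class, a set of true subformulas and some ranks, but it lists no transitions. The appendix defines certificates, together with a formula $\mathit{fit}_{\bar\beta,\kappa}$ saying that suitable transitions exist for the certificate $\kappa$.

**Algorithm 1.** On input $\varphi$, $V$ and $m$:

1. Set $\psi\leftarrow\bot$.
2. For each scheme $\bar\beta$ and each certificate $\kappa$ for it, set $\psi\leftarrow\psi\vee(\mathit{stable}_{\bar\beta}\wedge\mathit{fit}_{\bar\beta,\kappa})$.
3. Return $\psi$.

**Theorem 7.** *Let $m\ge2$ and $n=|\varphi|+|\mathcal A|$. Algorithm 1 computes an $m$-result of forgetting $V$ from $\varphi$ in CTL, with length and running time $m^{O(nm)}$. Moreover, for fixed $\mathcal A$, every $m$-state initial K-structure has a characterizing formula on $\Sigma$ of length $2^{O(m)}$ whose only temporal operators are $\mathrm{EX}$ and $\mathrm{EF}$.*

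## 7 Concluding Remarks

**Summary.** For a fixed specification, the worst-case length of bounded forgetting lies between $2^{\Omega(m)}$ and $2^{O(m\log m)}$. The lower bound extends to SNC and WSC, and no finite supply of $\mu$-definable operators removes it for all specifications. For characterizing formulas, the answer is $2^{\Theta(m)}$.

**Future work.** The logarithmic gap in the exponent remains open. Our constant $\varepsilon$ is very small, and we have not tried to optimize it. It would also be useful to identify classes of specifications whose results have length polynomial in $m$.

## A Proof Appendix

### Proof of Proposition 1

Boolean connectives need no auxiliary sets.

For a path operator, let $X_w$ be the set of states from which some path spells the infinite word $w$. Let $[\sigma]$ be the set of states whose memberships in the arguments are given by the letter $\sigma$. Then $X_{\sigma w}=[\sigma]\cap\Diamond X_w$, and the value of $\mathrm E_W$ is the union of these sets over $\sigma w\in W$. So the sets $X_w$ witness fan-in 1.

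A quantified CTL\* path formula is a path operator, or the complement of one, applied to its maximal state subformulas. A PDL modality is such an operator applied to its tests and its argument, since every finite path extends to an infinite one. Complementing an operator does not change its fan-in.

Now consider a $\mu$-definable operator. Every $\mu$-calculus formula is equivalent to a *guarded* one, in which a modality lies between each variable occurrence and its binder (Kozen 1983). Take a guarded definition with distinct bound variables, and write $\Box$ as $\neg\Diamond\neg$. From the outside in, give each variable the value of the fixpoint formula that binds it. Let $\mathcal X$ consist of the values of all $\gamma$ such that $\Diamond\gamma$ is a subformula.

A fixpoint formula has the same value as its body. By guardedness, the value of a variable is therefore a Boolean combination of arguments, sets $\Diamond X$ with $X\in\mathcal X$, and variables bound further out. By induction, all variables, and hence all subformulas, are determined by the arguments and these sets $\Diamond X$. The fan-in is at most the number of modalities in the guarded definition. ∎

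### Proof of Lemma 1

All states of layer $t+1$ have the same successors among the $e_i$, and all decoys of layer $t$ are successors of each of them. If $X$ contains such a common successor, then $\Diamond X$ contains layer $t+1$. Otherwise, either $X$ misses layer $t$ and $\Diamond X$ misses layer $t+1$, or $X$ is sharp at $t$. In the last case the equivalence follows from Definition 3. For even $t$, all sets $C$ in layer $t+1$ have size at most 2, so a larger trace makes $\Diamond X$ constant there. ∎

### Proof of Lemma 2

We need a counting fact.

**Lemma 5.** *Let $A_1\supseteq A_2\supseteq\cdots$ be subsets of $\mathbb F_2^k$, and let $g\ge0$. There are at most $(k+1)^{g+1}$ subspaces of the form $\mathrm{span}(A_i-E)$ with $|E|\le g$.*

*Proof.* For $g=0$ the subspaces are nested, so there are at most $k+1$.

Let $g\ge1$. By extending bases from the smallest set to the largest, choose $J\subseteq A_1$ with $|J|\le k$ such that $A_i\cap J$ spans $\mathrm{span}(A_i)$ for every $i$. If $E\cap J=\emptyset$, then $\mathrm{span}(A_i-E)=\mathrm{span}(A_i)$. Otherwise $E$ contains some $j\in J$, and the induction hypothesis applies to the nested sets $A_i-\{j\}$. The total is at most $(k+1)+k(k+1)^g\le(k+1)^{g+1}$. ∎

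Put $P=\mathrm{supp}_t(\bigcup_i\mathcal X_i^0)$ and $P'=\mathrm{supp}_{t+2}(\bigcup_i\mathcal X_i^2)$.

**Step 1: traces on layer $t+1$.** For each name $a$, choose a name $j\notin P\cup\{a\}$. Call the decoy $(t+1,\{a,j\})$ the *twin* of token $a$. By Lemma 1, a token and its twin agree on $\Diamond X$ for all $X\in\bigcup_i\mathcal X_i^0$.

Let $A_i$ be the set of names whose token is separated from its twin by $Z_i$. Condition (a) gives $A_1\supseteq\dots\supseteq A_\ell$.

Let $X\in\mathcal X_i^1$ be sharp at $t+1$, with trace $Y$. We claim that there is $E\subseteq P$ with $|E|\le f$ such that
$$Y\subseteq E\qquad\text{or}\qquad A_i-E\subseteq Y\subseteq A_i.\tag{1}$$

Take the at most $f$ sets $X'$ provided by (b). Let $E$ consist of the names $a$ such that one of them is sharp at $t$ with trace $\{a\}$. By Lemma 1, all tokens with names outside $E$, together with their twins, agree on these sets $\Diamond X'$. On those states, membership in $X$ is thus a function of membership in $Z_i$.

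If $a\in Y$, then $X$ contains token $a$ but not its twin, so $a\in A_i$ by (b). Hence $Y\subseteq A_i$. If some $a\in Y$ lies outside $E$, the function just described is not constant. Then $X$ separates token $b$ from its twin for every $b\in A_i-E$. As $X$ contains no decoy of this layer, $b\in Y$. This proves (1).

**Step 2: twins on layer $t+2$.** Fix a name $a$. At least $2^{k-1}-H=2$ names lie outside $a^\perp\cup P$. The sets $A_i-(a^\perp\cup P)$ are nested, so at most one singleton occurs among them. Choose a name $j\notin a^\perp\cup P$ such that $\{j\}$ does not occur. Call the decoy $(t+2,a^\perp\cup\{j\})$ the twin of token $a$.

Suppose that $\Diamond X$ separates the two for some $X\in\mathcal X_i^1$. By Lemma 1, the trace $Y$ of $X$ satisfies $Y-a^\perp=\{j\}$. Since $j\notin P$, the second case of (1) holds, and so $Y-P=A_i-P$. This gives $A_i-(a^\perp\cup P)=\{j\}$, contrary to the choice of $j$.

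Thus tokens of layer $t+2$ agree with their twins on all these sets $\Diamond X$. By (a), if $Z_i$ separates such a token from its twin, then so does $Z_{i'}$ for every $i'\le i$.

**Step 3: a triangular system.** All tokens in this step belong to layer $t+2$. For each $a\in P'$, choose an index $i(a)$ and a set $X_a\in\mathcal X_{i(a)}^2$ that is sharp at $t+2$, with a trace $Y_a$ such that $a\in Y_a$ and $|Y_a|\le2$.

Condition (b) provides at most $f$ sets $\Diamond X'$ for $X_a$. Let $Q_a$ be the set of names whose tokens agree with token $a$ on these sets. We claim that
$$b\in P'\cap Q_a\ \text{ and }\ i(b)\ge i(a)\quad\Longrightarrow\quad b\in Y_a.\tag{2}$$

On tokens $a,b$ and their twins, membership in $X_a$ is a function of membership in $Z_{i(a)}$. This function is not constant, because $X_a$ separates token $a$ from its twin. Next, $X_b$ separates token $b$ from its twin. By (b), so does $Z_{i(b)}$, and by Step 2, so does $Z_{i(a)}$. Hence $X_a$ separates them as well. Since $X_a$ is sharp, it contains the token. This proves (2).

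Starting from $P'$, repeatedly pick a remaining name $a$ with least $i(a)$ and delete the names in $Y_a$. This produces names $a_1,\dots,a_N$ with $N\ge|P'|/2$. We have $a_r\in Q_{a_r}$, and (2) gives $a_{r'}\notin Q_{a_r}$ for $r'>r$. The indicator functions of $Q_{a_1},\dots,Q_{a_N}$ are therefore linearly independent over $\mathbb F_2$.

**Step 4: the dimension bound.** For $X\in\bigcup_i\mathcal X_i^1$, define $g_X:D\to\mathbb F_2$ by setting $g_X(a)=1$ exactly when token $a$ of layer $t+2$ is outside $\Diamond X$. By Lemma 1, either $g_X$ is constant or
$$g_X(a)=\prod_{j\in Y}(1+\langle a,j\rangle),$$
where $Y$ is the trace of $X$ at $t+1$. This function depends only on $\mathrm{span}(Y)$.

In the first case of (1), it is a polynomial of degree at most $f$ in the coordinates of $a$. In the second case, Lemma 5 shows that it is one of at most $(k+1)^{f+1}$ functions. So the constant $1$ and all the $g_X$ lie in a vector space $\mathcal V$ of dimension at most
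$$(k+1)^f+(k+1)^{f+1}\le2(k+1)^{f+1}.$$

The indicator of each $Q_a$ is a product of $f$ factors of the form $g_X$, $1+g_X$ or $1$. Such products lie in the span of the $f$-fold products of basis elements of $\mathcal V$. Hence $N\le(\dim\mathcal V)^f\le B/2$, and $|P'|\le B$. ∎

### Proof of Lemma 3

The case $\ell=0$ is immediate. Otherwise, let $Z_i$ be the truth set of $u_{i-1}$ and let $\mathcal X_i$ be the auxiliary family of $u_i$. On layers above $t$ the side arguments are constant, so they can be dropped from both conditions of Definition 1.

(i) If $|\mathrm{supp}_t(U)|\le H$, apply Lemma 2 with $\mathcal X_i^0=\mathcal X_i^1=\mathcal X_i^2=\mathcal X_i$.

Now let $\ell=1$, and suppose that $|\mathrm{supp}_{t+2}(U)|>B$. Choose $\mathcal X_1^2\subseteq\mathcal X_1$ with at most $B+1$ members whose support at $t+2$ already exceeds $B$. Let $\mathcal X_1^1$ contain, for each of these members, the at most $f$ sets provided by Definition 1. Obtain $\mathcal X_1^0$ from $\mathcal X_1^1$ in the same way. Then $|\mathrm{supp}_t(\mathcal X_1^0)|\le2f^2(B+1)\le H$. Condition (b) holds and condition (a) is vacuous, so Lemma 2 gives a contradiction.

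(ii) We first show that no auxiliary set $X$ of the chain is sharp at $t+1$. If $\ell=1$, let $P$ be the support at $t$ of the at most $f$ sets that Definition 1 provides for $X$. Otherwise let $P=\mathrm{supp}_t(U)$. In both cases $|P|\le H$.

Given a name $a$, choose a name $j\notin P\cup\{a\}$. The token $(t+1,\{a\})$ and the decoy $(t+1,\{a,j\})$ agree on $Z_1$, by flatness. By Lemma 1, they also agree on $\Diamond X'$ for every set $X'$ used to define $P$. By induction along the chain, they agree on $X$. So $X$ is not sharp at $t+1$.

By Lemma 1, all the sets $\Diamond X$ are then constant on layer $t+2$. By induction along the chain, so are all truth sets and auxiliary sets of $u_1,\dots,u_\ell$. A set that is constant on a layer is not sharp there, so this argument repeats on every higher layer. ∎

### Proof of Lemma 4

(i) Let $w$ be a state of a model of $\varphi_f$, and suppose that $w$ is $\{q\}$-bisimilar to a state $(t,C)$ of the tower. We show by induction on $t$ that $w\models\mathit{tag}_a$ if and only if $(t,C)$ is token $a$. By the invariant in $\varphi_f$, it suffices to evaluate $\delta_a$ at $w$. The formulas $\mathrm{EX}\pi_i$ do not mention $q$, so they have the same values at $w$ and at $(t,C)$.

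For $t=0$, only the first disjunct of $\delta_a$ can hold, and it holds exactly for token $a$.

For $t>0$, the $\neg p$-successors of $w$ match, up to $\{q\}$-bisimilarity, the successors of $(t,C)$ in layer $t-1$. By induction, $w\models\mathrm{EX}(\neg p\wedge\mathit{tag}_j)$ exactly when $j\notin C$. Hence $w\models\mathit{miss}_{C'}$ exactly when $C'=C$, and $w\models\delta_a$ exactly when $C=C_t(a)$.

The conjunct $q\leftrightarrow\mathit{tag}_1$ now gives (i).

(ii) For each name $a$, add to $\mathcal M_T$ a state $e'_a$ with label $\{p,q\}$ and the same successors as $e_a$. Add a transition from every token named $a$ to $e'_a$, and label $x_T$ with $q$. The new structure is strongly connected and has at most $(T+1)d^2+3d+2$ states.

The identity, together with the pairs $(e'_a,e_a)$, is a $\{q\}$-bisimulation to $\mathcal M_T$. A layer state satisfies $\mathit{tag}_a$ exactly when it is token $a$. By the computation in (i), the same holds for $\delta_a$. So $\varphi_f$ holds at both $x_T$ and $y_T$. ∎

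### Proof of Theorem 5

(i)⇒(ii). Let $V=\{q_1,q_2,q_3\}$, $\mathcal A=V\cup\{p\}$, and
$$\varphi=\mathrm{AG}\Bigl(\neg p\to\Bigl(\bigvee_iq_i\Bigr)\wedge\bigwedge_i\bigl(q_i\to\mathrm{AX}(p\vee\neg q_i)\bigr)\Bigr).$$
Given a graph $G$ on vertices $v_1,\dots,v_N$, read its edges as transitions in both directions. Add states $e_1,\dots,e_N$ labelled $p$, and transitions $e_{i+1}\to e_i$, $e_1\to v_i$ and $v_i\to e_i$. Take $e_1$ as the initial state.

The formulas $\pi_i$ and $\neg p\wedge\mathrm{EX}\pi_i$ define the individual states. Any $V$-bisimilar structure with at most $2N$ states is therefore an isomorphic copy, up to the labels in $V$. So a $2N$-result holds in this structure exactly when $G$ is 3-colourable. CTL presentations can be evaluated in polynomial time, so they serve as polynomial advice for an NP-complete problem.

(ii)⇒(i). Let $\Sigma=\mathcal A-V$, and let $F$ be a list of formulas over $\Sigma$. An *$F$-class* of a structure is a maximal set of states that agree on all members of $F$.

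Put $\lambda=\lceil\log(2m)\rceil$ and choose a uniformly random affine map $\mathbb F_2^F\to\mathbb F_2^\lambda$. Consider the formula saying that the vector of truth values of $F$ is mapped to $0$. Given abbreviations for the members of $F$, it has a presentation of size $O((|F|+1)\lambda)$. By pairwise independence, it defines a given $F$-class of a given structure with at most $m$ states with probability at least
$$2^{-\lambda}(1-m2^{-\lambda})\ge1/(8m).$$
There are $2^{O(m^2)}$ such structures. By the union bound, some list $I(F)$ of $O(m^3)$ of these formulas contains a definition of every $F$-class of every one of them.

Put $F_0=\Sigma$ and $F_{r+1}=\Sigma\cup\{\mathrm{EX}\gamma:\gamma\in I(F_r)\}$. By induction, states of one structure that agree on $F_r$ are $V$-bisimilar to depth $r$. With at most $m$ states, depth $m$ suffices, so the $F_m$-classes are the $V$-bisimilarity classes.

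For $\gamma,\gamma'\in I(F_m)$ and $\eta\in F_m$, consider the truth values at the initial state of
$$\gamma,\qquad\mathrm{EF}(\gamma\wedge\eta),\qquad\mathrm{EF}(\gamma\wedge\neg\eta),\qquad\mathrm{EF}(\gamma\wedge\mathrm{EX}\gamma').$$
These formulas have a joint presentation of polynomial size. Their values reveal which $\gamma$ define a single class and which of those classes coincide. They also give the labels, transitions and initial state of the quotient. The existence of a $V$-bisimilar model of $\varphi$ with at most $m$ states is thus an NP property of these values. Under (ii) it has a Boolean circuit of polynomial size, which completes the presentation. ∎

### Proof of Theorem 7

**Schemes.** There are $m^{O(nm)}$ schemes, and their members have length $2^{O(m)}$. In any structure, each state satisfies exactly one member of a scheme. Every $\mathcal K$ with at most $m$ states satisfies some $\mathit{stable}_{\bar\beta}$: split a member into two nonempty parts as long as possible, which takes at most $m-1$ steps.

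Suppose that $\mathcal K\models\mathit{stable}_{\bar\beta}$. Then $\mathcal K$ is $V$-bisimilar to the following quotient. Its states are the indices $i$. There is a transition $i\to j$ when $\mathcal K\models\mathrm{EF}(\beta_i\wedge\mathrm{EX}\beta_j)$. An atom $p\in\Sigma$ labels $i$ when $\mathcal K\models\mathrm{EF}(\beta_i\wedge p)$, and $i$ is initial when $\mathcal K\models\beta_i$.

Call these formulas the *descriptors*. The conjunction of $\mathit{stable}_{\bar\beta}$ with the true descriptors and the negations of the false ones characterizes $\mathcal K$ on $\Sigma$. This proves the second statement.

**Certificates.** A certificate has states $1,\dots,m'$ with $m'\le m$. To each state $u$ it assigns an index $g(u)$ of the scheme, a set $\Gamma(u)$ of subformulas of $\varphi$, and a rank $\rho_\xi(u)\in\{0,\dots,m\}$ for every subformula $\xi$. We require that $\varphi\in\Gamma(1)$ and that each $\Gamma(u)$ respects the constants, the Boolean connectives and the implications
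$$\mathrm{EG}\gamma\to\gamma,\qquad\gamma'\to\mathrm E(\gamma\,\mathrm U\,\gamma'),\qquad\mathrm E(\gamma\,\mathrm U\,\gamma')\to\gamma\vee\gamma'.$$
There are $m^{O(nm)}$ certificates.

A pair $(u,v)$ is *permitted* if $g(u)\to g(v)$ in the quotient and the following hold for every subformula $\xi\notin\Gamma(u)$:

- if $\xi=\mathrm{EX}\gamma$, then $\gamma\notin\Gamma(v)$;
- if $\xi=\mathrm E(\gamma\,\mathrm U\,\gamma')$ and $\gamma\in\Gamma(u)$, then $\xi\notin\Gamma(v)$;
- if $\xi=\mathrm{EG}\gamma$ and $\gamma\in\Gamma(u)$, then $\xi\notin\Gamma(v)$ and $\rho_\xi(v)<\rho_\xi(u)$.

The certificate *fits* if $g(1)$ is initial, each $\Gamma(u)$ agrees with the label of $g(u)$ on the atoms of $\Sigma$ occurring in $\varphi$, and each of the following demands of each state $u$ is met by some permitted pair $(u,v)$:

- for a transition $g(u)\to j$, that $g(v)=j$;
- for $\mathrm{EX}\gamma\in\Gamma(u)$, that $\gamma\in\Gamma(v)$;
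- for $\mathrm{EG}\gamma\in\Gamma(u)$, that $\mathrm{EG}\gamma\in\Gamma(v)$;
- for $\xi=\mathrm E(\gamma\,\mathrm U\,\gamma')\in\Gamma(u)$ with $\gamma'\notin\Gamma(u)$, that $\xi\in\Gamma(v)$ and $\rho_\xi(v)<\rho_\xi(u)$.

For a fixed certificate $\kappa$, fitting is a Boolean combination of descriptors, of size polynomial in $m$ and $n$. This is the formula $\mathit{fit}_{\bar\beta,\kappa}$. The bounds on length and time follow.

**Correctness.** Suppose that a certificate fits. Take the permitted pairs as transitions, the atoms of $\Sigma$ from $g(u)$, and the atoms of $V$ from $\Gamma(u)$. Every state has a successor, and $g$ is a $V$-bisimulation to the quotient.

By induction on subformulas, $\Gamma(u)$ is the set of subformulas true at $u$. The demands supply witnesses for the temporal formulas in $\Gamma(u)$, and the conditions on permitted pairs exclude witnesses for the others. Decreasing ranks ensure that an asserted until is fulfilled, and that a denied $\mathrm{EG}\gamma$ has no infinite $\gamma$-path. The part reachable from state $1$ is thus a model of $\varphi$ with at most $m$ states that is $V$-bisimilar to $\mathcal K$.

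Conversely, take such a model and number its initial state $1$. Let $g(u)$ be the index of the member of the scheme that holds at $u$, and let $\Gamma(u)$ be the set of subformulas true there. For a true until, use the length of a shortest witnessing path as the rank. For a false $\mathrm{EG}\gamma$, use the largest number of consecutive $\gamma$-states at the start of a path, which is at most $m$. Set all other ranks to $0$. Every transition of the model is then permitted, and these transitions meet all demands. Hence the certificate fits. ∎
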